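# Stochastic Gradients Sample the Boltzmann Distribution of Optimal Transport Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Wang and Li proposed to approximate Wasserstein losses by sampling a Boltzmann distribution on the dual of the optimal transport problem. Their Gibbs sampler reads the whole cost matrix at every iteration, and they gave no convergence rate. We show that the same distribution is the exact equilibrium of single-sample stochastic gradient ascent with exponentially distributed step sizes. This holds at every temperature, for discrete or continuous data, with no Metropolis correction. We determine the spectral gap on every instance up to one logarithm, and we bound the mixing time independently of the size of the data. As an application, we solve greedy two-choice allocation with exponential weights on every connected regular graph: its equilibrium is the solid-on-solid model. On bounded-degree or edge-transitive graphs with $n$ vertices and cover time $t_{\rm cov}$, the maximum load exceeds the mean by $\Theta(\sqrt{t_{\rm cov}/n}+\log n)$ in expectation.

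## 1. Introduction

Wasserstein loss minimization (WLM) fits a model by minimizing a sum of optimal transport (OT) costs. Every gradient evaluation calls for the dual solution of a linear program, so the cost of learning is governed by the oracle that approximates these solutions. Ye et al. (2017) asked for an oracle with (i) cheap iterations and (ii) useful behavior under warm starts and early stopping. Their method, Gibbs-OT, applies simulated annealing to the dual polyhedron. As they pointed out, their concentration bounds do not establish convergence toward the solution.

Stochastic gradient ascent has much cheaper iterations, since it reads one row of the cost matrix at a time. At a non-vanishing step size, however, its equilibrium is normally known only through small-step expansions. These require smoothness that the OT objective lacks.

Our starting point is that the two methods have the same equilibrium once the step size is an exponential random variable. We call the resulting algorithm *Exp-OT*. This identity has consequences in both directions.

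For simulated annealing, it replaces a sweep over all rows by a single row. We prove that these cheap iterations relax essentially as fast as the continuous Langevin diffusion, although the target is not smooth. At low temperature their worst-case number is, up to logarithms, no larger than the number of full sweeps that Gibbs-OT needs.

For stochastic gradient methods, it gives an exactly solvable model. One instance is the greedy two-choice allocation process on a graph, whose loads have been predicted to fluctuate like a Gaussian free field. For exponential weights, we prove a two-sided comparison with a free field on every connected regular graph.

## 2. Related Work

Genevay et al. (2016) applied stochastic gradient ascent to the semi-dual OT problem. Raising the price of the selected column is also the basic move of the auction algorithm (Bertsekas, 1988). Dieuleveut et al. (2020) expand the equilibrium moments of constant-step methods for smooth, strongly convex objectives.

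The mechanism behind our invariance theorem is that of event-chain Monte Carlo (Bernard et al., 2009). Piecewise deterministic samplers are known to remain exact under subsampling (Bierkens et al., 2019). Our observation is that the ordinary stochastic gradient iteration for OT can be made into such a sampler.

The closest exact result concerns first-come-first-served bipartite matching, to which Exp-OT reduces when all costs are $0$ or $\infty$. Adan and Weiss (2012) and Adan et al. (2018) found product forms for discrete chains attached to that model. For such costs, Theorem 4.1 should be viewed as a continuous counterpart of their formulas.

Our convergence proof uses a Poisson equation and Bochner's inequality, as in hypocoercivity (Dolbeault et al., 2015; Andrieu et al., 2021). Kook and Vempala (2026) use related dual certificates for coordinate hit-and-run. The estimate obtained here needs no upper bound on the curvature of the energy.

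For allocation on a regular graph of conductance $\phi$, Peres et al. (2015) bounded the gap between maximum and mean load by $O(\phi^{-1}\log n)$. Los and Sauerwald (2022) extended this to weighted balls. Bansal and Feldheim (2022) give better non-greedy strategies and record Peres's free field prediction for the greedy rule. For unit balls on the cycle, Okechukwu (2026) proves a lower bound of order $\sqrt n$ and reports $O(n)$ as the best equilibrium upper bound. That paper asks for $O(\sqrt n)$ on the cycle and $O(\log n)$ on the square torus. The exponential-weight versions of both bounds are special cases of Corollary 6.2.

## 3. Preliminaries of Optimal Transport

Throughout, $c$ and $C$ denote positive universal constants.

**Definition 3.1 (Optimal Transport).** Let $p$ be a probability measure on a space $X$. Let $q\in\mathbb R^m$, $m\ge2$, be a probability vector with $q_*=\min_jq_j>0$. For a measurable cost $M:X\times[m]\to[0,\infty]$, let $W(p,q)$ be the infimum of $\mathbb E\,M(x,j)$ over all couplings of $p$ and $q$.

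We assume that $\mathcal N(x)=\{j:M(x,j)<\infty\}$ is nonempty, that $\max_{j\in\mathcal N(x)}M(x,j)$ is $p$-integrable, and that
$$p\{x:\mathcal N(x)\cap A\ne\emptyset\}>q(A)\qquad\text{for all }\emptyset\ne A\subsetneq[m].\tag{1}$$
Condition (1) is automatic for finite costs.

**Definition 3.2 (Semi-Dual Formulation).** For $h\in\mathbb R^m$, let
$$U(x,h)=\min_j\,(M(x,j)+h_j),\qquad V(h)=\int U(x,h)\,p(dx)-\langle q,h\rangle .$$
Let $J(x,h)$ be the minimizing index, and put $a_j(h)=p\{x:J(x,h)=j\}$. Ties are resolved by a priority order that may depend on $x$. Enlarging $X$ allows random tie-breaking.

The function $V$ is concave and Lipschitz, and $V\le W(p,q)$. The vector $a(h)-q$ is a supergradient, so $\nabla V=a-q$ almost everywhere. Adding a constant to $h$ changes neither $V$ nor $J$, so we work on $\mathcal H=\mathbb R^m/\mathbb R\mathbf 1$. Write
$$\operatorname{Gap}(h)=\max_jh_j-\langle q,h\rangle,\qquad \operatorname{osc}(h)=\max_jh_j-\min_jh_j .$$
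Both functions are sublinear, and $\operatorname{osc}(h)=\operatorname{Gap}(h)+\operatorname{Gap}(-h)$. Integrating (1) over the level sets $A=\{j:h_j\le s\}$ gives
$$V(h)\le c_1-c_2\operatorname{osc}(h),\tag{2}$$
where $c_1=\int\max_{j\in\mathcal N(x)}M(x,j)\,p(dx)$ and $c_2>0$ is the smallest slack in (1).

## 4. Simulated Annealing for Optimal Transport via Stochastic Gradients

**Definition 4.1 (Boltzmann Distribution).** For $T>0$, let $\pi$ be the probability measure on $\mathcal H$ with density proportional to $e^{V(h)/T}$. Put $\eta_j=T/q_j$.

By (2), $\pi$ is well defined and has exponential tails. When $p$ has finite support, Ye et al. (2017) use the density proportional to
$$\exp\big[(\langle p,g\rangle-\langle q,h\rangle)/T\big]\quad\text{on}\quad\{g_i-h_j\le M_{i,j}\}.\tag{3}$$
Here their auxiliary cutoff is infinite, as it is in their algorithm. Integrating out $g$ shows that $\pi$ is the $h$-marginal of (3).

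> **Algorithm 1 (Exp-OT).** Given $h^{(0)}$, repeat for $t=1,2,\dots$
>
> 1. Draw $x\sim p$ and $\theta\sim\mathrm{Exponential}(1)$ independently.
> 2. Compute $j=J(x,h^{(t-1)})$.
> 3. Set $h^{(t)}=h^{(t-1)}+\theta\,\eta_j\,e_j$.

An iteration takes $O(m)$ operations. Modulo constants, its increment is $\theta T\operatorname{diag}(q)^{-1}(e_j-q)$, and $e_j-q$ is an unbiased supergradient of $V$. Thus Algorithm 1 is preconditioned stochastic gradient ascent with step size $\theta T$.

**Theorem 4.1 (Exact equilibrium).** *For every $T>0$, the measure $\pi$ is invariant for Algorithm 1 on $\mathcal H$. From every starting point, the law of $h^{(t)}$ converges to $\pi$ in total variation.*

The supporting lemmas are stated in Appendix A, and the proofs are in Appendix B.

## 5. Exp-OT: An Inexact Oracle for WLMs

At equilibrium, the sampler supplies a transport plan, a value and a subgradient, each with error at most $(m-1)T$.

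**Proposition 5.1.** *Let $h\sim\pi$ and $x\sim p$ be independent. Then $(x,J(x,h))$ is an exact coupling of $p$ and $q$, and*
$$\mathbb EV(h)\le W(p,q)\le\mathbb E\,M(x,J(x,h))=\mathbb EV(h)+(m-1)T .$$
*With $\bar h=\mathbb Eh$, all marginals $p',q'$ satisfy*
$$W(p',q')\ge W(p,q)+\int U(x,\bar h)\,d(p'-p)-\langle q'-q,\bar h\rangle-(m-1)T .$$

Let $P$ be the transition operator of Algorithm 1. Inner products and norms of functions are taken in $L^2(\pi)$. Define
$$\mathcal E(f)=\langle f,f-Pf\rangle,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \sigma^2=\sup_{0\ne v\perp\mathbf 1}\frac{\operatorname{Var}_\pi\langle v,h\rangle}{T^2\sum_jv_j^2/q_j}.$$
The chain need not be reversible, and $\gamma$ is the spectral gap of its symmetric part.

**Theorem 5.2 (Spectral gap).** *On every instance,*
$$\sigma^2\le\gamma^{-1}\le C\sigma^2\log m .$$
*At equilibrium, the average of $f\in L^2(\pi)$ over $t$ iterations has variance at most $4\operatorname{Var}_\pi(f)/(\gamma t)$.*

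The lazy version of Algorithm 1 skips each iteration with probability $1/2$.

**Theorem 5.3 (Mixing from a cold start).** *Suppose $0\le M\le\bar M$, and let $N=\bar M/T+1/q_*$. Start from $h^{(0)}_j=z_j+\eta_j\theta_j$, where $\operatorname{osc}(z)\le\bar M$ and the $\theta_j$ are independent standard exponentials. For $\delta\in(0,1/2)$, the lazy chain is within $\delta$ of $\pi$ in total variation after*
$$CN^2\log^3(N/\delta)$$
*iterations.*

*Remark 1.* Split the rows and the columns into two groups of mass $1/2$, with cost $0$ inside a group and $\bar M$ across. Let $y$ be the difference between the minima of $h$ on the two groups. Under $\pi$, its density is proportional to $\exp[-(|y|-\bar M)_+/(2T)]$. Until it approaches $\pm\bar M$, it is a centered random walk with steps of order $T$, both under Gibbs-OT and, for $m=2$, under Exp-OT. So the term $(\bar M/T)^2$ cannot be improved, and Gibbs-OT needs that many full sweeps. For $T\le q_*\bar M$, Exp-OT therefore reduces the worst-case work by a factor equal to the number of rows, up to logarithms.

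The next result concerns warm starts and early stops. At no time does the chain lose more than the equilibrium fluctuation and one mean step.

**Theorem 5.4 (Stability at all times).** *For all $h^{(0)},r\in\mathbb R^m$ and all $t\ge0$,*
$$\mathbb E\operatorname{Gap}(h^{(t)}-r)\le\operatorname{Gap}(h^{(0)}-r)+\mathbb E_\pi\operatorname{osc}(h-r)+T/q_* .$$

## 6. Applications of Exp-OT

### 6.1 Two-Choice Allocation on a Graph

**Problem Formulation.** The vertices of a connected $d$-regular graph are $n\ge2$ initially empty bins. Each arriving ball has an independent standard exponential weight. It picks a uniformly random edge and joins the endpoint with the smaller load. Let $h^{(t)}$ be the load vector after $t$ balls.

This is Algorithm 1 with $X$ the edge set, $p$ and $q$ uniform, and $T=1/n$. The cost $M(e,v)$ is $0$ if $v\in e$ and $\infty$ otherwise. Connectivity gives (1), and $\operatorname{Gap}(h)$ is the maximum load minus the mean load.

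**The Free Field.** For an edge $e=uv$, let $b_e=e_u-e_v$. Positive conductances $w$ define a Laplacian $\Lambda_w=\sum_ew_eb_eb_e^{\top}$ and effective resistances $R_e(w)=b_e^\top\Lambda_w^+b_e$. The Gaussian free field $\Gamma_w$ is the centered Gaussian vector with covariance $\Lambda_w^+$.

**Definition 6.1 (Lewis Conductances).** Given $\beta_e>0$, let $w$ be the fixed point of the map
$$\Psi(\kappa)_e=\beta_e/\sqrt{R_e(\kappa)} .$$
Put $\mathcal M_w=\mathbb E\max_v\Gamma_w(v)$ and $r_w=\max_e\sqrt{R_e(w)}$.

The map $\Psi$ is increasing and homogeneous of degree $1/2$. It is therefore a contraction in the metric $\max_e|\log\kappa_e-\log\kappa'_e|$, and $w$ exists and is unique. This is the construction of $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015).

**Theorem 6.1.** *The centered load vector converges in total variation to the solid-on-solid law*
$$\pi(dh)\propto\exp\Big(-\frac1d\sum_{uv\in E}|h_u-h_v|\Big)\,dh\qquad\text{on }\mathbf 1^\perp .$$
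*Let $w$ be the Lewis conductances for $\beta_e=1/d$, and let $G_\infty=\mathbb E_\pi\operatorname{Gap}(h)$. Then $\Lambda_w^+\preceq\operatorname{Cov}_\pi\preceq4\Lambda_w^+$, and*
$$\max\Big\{\frac{\mathcal M_w}{\sqrt2},\frac{\log n}2\Big\}\le G_\infty\le C(\mathcal M_w+r_w\log n).$$
*Moreover, $\mathbb E\operatorname{Gap}(h^{(t)})\le2G_\infty+1$ for every $t$.*

Taking the maximum over the two ends of an edge shows that $r_w\le\sqrt{2\pi}\,\mathcal M_w$. So the two bounds are always within a factor $O(\log n)$. They match up to constants when every edge has effective resistance $O(1/d)$.

**Corollary 6.2.** *Let $K=d\max_eR_e(\mathbf 1)$, and let $t_{\rm cov}$ be the cover time of simple random walk. Then*
$$c\Big(\sqrt{t_{\rm cov}/n}+\log n\Big)\le G_\infty\le C\Big(\sqrt{Kt_{\rm cov}/n}+K\log n\Big).$$
*Here $K\le d$ on every graph, and $K<2$ on edge-transitive graphs.*

### 6.2 Examples

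Standard cover times give the last column below. Each upper bound holds, up to a constant, at all times.

| Graph | Conductance bound | Order of $t_{\rm cov}$ | $G_\infty$ |
|---|---|---|---|
| Cycle | $O(n\log n)$ | $n^2$ | $\Theta(\sqrt n)$ |
| Square torus | $O(\sqrt n\log n)$ | $n\log^2n$ | $\Theta(\log n)$ |
| Torus of fixed dimension $k\ge3$ | $O(n^{1/k}\log n)$ | $n\log n$ | $\Theta(\log n)$ |
| Hypercube | $O(\log^2n)$ | $n\log n$ | $\Theta(\log n)$ |

On the cycle, the exact law also determines the constant.

**Proposition 6.3.** *On the $n$-cycle at equilibrium, the profile $(h_{\lfloor ns\rfloor}-h_0)/\sqrt{8n}$, $0\le s\le1$, converges in law to a standard Brownian bridge. Also, $G_\infty=(1+o(1))\sqrt{\pi n}$.*

## 7. Discussions

The Boltzmann distribution of OT was introduced as a device for annealing. It also describes exactly what a noisy price-adjustment rule does in the long run, with the mean step size acting as the temperature.

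Exponential steps are essential to our proofs, and we claim nothing for unit balls or other weight distributions. Theorem 5.3 concerns sampling and does not improve on the fastest solvers for the value of a single OT problem. All our results are at a fixed temperature, which Proposition 5.1 lets one choose from the desired accuracy.

## A. Theoretical Properties of Exp-OT

**Preliminaries.** Unless indicated otherwise, expectations are taken under $\pi$. Put $D_j=\eta_j\partial_j$ and
$$f_j(h)=\int_0^\infty f(h+\theta\eta_je_j)\,e^{-\theta}\,d\theta .$$
Then $Pf=\sum_ja_jf_j$. For Lipschitz $f$, integration by parts in $\theta$ gives $D_jf_j=f_j-f$.

**Lemma A.1.** *Every Lipschitz function $u$ on $\mathcal H$ satisfies*
$$\mathbb E[a_ju]=q_j\,\mathbb E[u-D_ju].\tag{4}$$
*The measure $\pi$ is invariant. For bounded Lipschitz $f$,*
$$2\mathcal E(f)=\sum_j\mathbb E\big[(q_j+a_j)(f_j-f)^2\big],\qquad \|Pf\|^2\le\|f\|^2-q_*\mathcal E(f).\tag{5}$$

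The next lemma extends the conditional structure used by Ye et al. (2017) to arbitrary $p$.

**Lemma A.2.** *A sample from $\pi$ can be written, modulo constants, as $h_j=L_j+\eta_j\theta_j$, where the $\theta_j$ are independent standard exponentials that are independent of $L$. If $0\le M\le\bar M$, then $\operatorname{osc}(L)\le\bar M$.*

**Functional Inequalities.** Give $\mathcal H$ the Euclidean norm
$$|h|^2=T^{-2}\sum_jq_j(h_j-\langle q,h\rangle)^2 .$$
In this geometry $\sigma^2$ is the operator norm of the covariance of $\pi$, and
$$|\nabla\varphi|^2=\sum_jq_j(D_j\varphi)^2,\qquad |\nabla^2\varphi|_{\rm HS}^2=\sum_{j,k}q_jq_k(D_jD_k\varphi)^2 .$$
Let $C_P$ be the best constant in $\operatorname{Var}\varphi\le C_P\,\mathbb E|\nabla\varphi|^2$.

**Lemma A.3.** *Let $f\in L^2(\pi)$.*

*(i) $\operatorname{Var}f\le7(C_P+1/q_*)\,\mathcal E(f)$.*

*(ii) Suppose $f$ vanishes outside a set $B$ of diameter at most $\rho$ with $\pi(B)>1/2$. Then for every $s>0$,*
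$$\|f\|^2\le2e^{\rho^2/s}(\mathbb E|f|)^2+4(s+1/q_*)\,\mathcal E(f).$$

**Comparison with the Free Field.** On a connected graph, let $\mu_\beta$ be the probability measure on $\mathbf 1^\perp$ with density proportional to $\exp(-\sum_e\beta_e|\langle b_e,h\rangle|)$. It is even, hence centered. Let $w$ be as in Definition 6.1, and put $R_{uv}=(e_u-e_v)^\top\Lambda_w^+(e_u-e_v)$. The next two lemmas use the standard Euclidean structure.

**Lemma A.4.** *Under $\mu_\beta$ we have $\operatorname{Cov}\preceq4\Lambda_w^+$. For $u\neq v$ and $s>0$,*
$$\Pr(|h_u-h_v|\ge s)\le2\exp\Big(-\min\Big\{\frac{s^2}{16R_{uv}},\frac s{4r_w}\Big\}\Big).$$

**Lemma A.5.** *Under $\mu_\beta$ we have $\operatorname{Cov}\succeq\Lambda_w^+$. Every convex Lipschitz function $\Phi$ satisfies $\mathbb E\Phi(h)\ge\mathbb E\Phi(\Gamma_w/\sqrt2)$.*

## B. Proof of Lemmas and Theorems

### Proof of Lemma A.1

Almost everywhere, $D_j\log\pi=a_j/q_j-1$. Integration by parts, justified by (2), gives $\mathbb E[D_ju]=\mathbb E[(1-a_j/q_j)u]$, which is (4).

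Let $f$ be bounded and Lipschitz. Taking $u=f_j$ gives $\mathbb E[a_jf_j]=q_j\mathbb Ef$. Summing over $j$ gives $\mathbb E[Pf]=\mathbb Ef$, so $\pi$ is invariant.

Taking $u=f_j^2$ gives $\mathbb E[a_jf_j^2]=q_j\mathbb E[f^2-(f_j-f)^2]$. With $\mathcal D=\sum_jq_j\|f_j-f\|^2$, we obtain
$$\sum_j\mathbb E[a_jf_j^2]=\|f\|^2-\mathcal D .$$
Expanding the square now yields $\sum_j\mathbb E[a_j(f_j-f)^2]=2\mathcal E(f)-\mathcal D$, which is the identity in (5). Since $q_j+a_j\le2q_j/q_*$, that identity implies $\mathcal D\ge q_*\mathcal E(f)$. Finally, Jensen's inequality gives $\|Pf\|^2\le\sum_j\mathbb E[a_jf_j^2]=\|f\|^2-\mathcal D$. ∎

### Proof of Lemma A.2

Suppose first that $p$ has finite support. In (3), fix the additive constant by $g_1=0$ and condition on $g$. The constraints become
$$h_j\ge L_j:=\max_i(g_i-M_{i,j}),$$
where $L_j$ is finite by (1). The differences $h_j-L_j$ are independent exponentials with means $\eta_j$. If $0\le M\le\bar M$, every $L_j$ lies in $[\max_i g_i-\bar M,\max_i g_i]$.

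For general $p$, apply this to the empirical measures of an i.i.d. sample. Almost surely, their functions $V$ converge pointwise, and eventually (1) and (2) hold with uniform constants. By dominated convergence, their Boltzmann distributions converge to $\pi$. The vectors $L=(h_j-\eta_j\theta_j)_j$ are therefore tight in $\mathcal H$. Any subsequential limit has the required properties. ∎

### Proof of Lemma A.3

*Smoothing.* Convolve $V$ and $a$ with a narrow Gaussian. The new $V$ is smooth and concave. The new $a=q+\nabla V$ is still a probability vector, so Lemma A.1 applies to the operator $f\mapsto\sum_ja_jf_j$.

As the width tends to zero, $V$ converges uniformly and $a$ converges almost everywhere. Hence $C_P$ converges, and so do the other quantities in the lemma when $f$ is bounded. The form $\mathcal E$ is continuous on $L^2(\pi)$, so truncation handles unbounded $f$. We may thus assume that $V$ is smooth, with bounded derivatives of every positive order.

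Let $\mathcal A=\Delta+\nabla\log\pi\cdot\nabla$ be the Langevin generator, and let $H_s=e^{s\mathcal A}$. We use three standard facts for smooth log-concave measures (Bakry et al., 2014; Wang, 1997):

- $C_c^\infty$ is a core for the self-adjoint operator $\mathcal A$.
- Bochner's inequality: $\mathbb E|\nabla^2\varphi|^2_{\rm HS}\le\|\mathcal A\varphi\|^2$.
- Wang's Harnack inequality: $(H_sg(h))^2\le H_s(g^2)(h')\,e^{|h-h'|^2/(2s)}$.

*Comparison with the diffusion.* Let $f$ be bounded and Lipschitz, and let $\varphi\in C_c^\infty$. Note that $(1-D_j)(f_j-f)=D_jf$. Applying (4) to $u=(f_j-f)D_j\varphi$ therefore gives
$$\langle f,-\mathcal A\varphi\rangle=\sum_jq_j\mathbb E[D_jf\,D_j\varphi]=\sum_j\mathbb E\big[(f_j-f)(q_jD_j^2\varphi+a_jD_j\varphi)\big].$$
By (5) and Cauchy–Schwarz, this is at most $\sqrt{2\mathcal E(f)\,S}$, where
$$S=\sum_j\mathbb E\big[q_j(D_j^2\varphi)^2+a_j(D_j\varphi)^2\big]=\sum_jq_j\|D_j\varphi-D_j^2\varphi\|^2 .$$
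The last equality is (4) with $u=(D_j\varphi)^2$. Bochner's inequality gives $\sum_jq_j\|D_j^2\varphi\|^2\le\|\mathcal A\varphi\|^2/q_*$. Hence
$$\langle f,-\mathcal A\varphi\rangle^2\le4\mathcal E(f)\big(\langle\varphi,-\mathcal A\varphi\rangle+\|\mathcal A\varphi\|^2/q_*\big).$$
By density, this holds for all $f\in L^2(\pi)$ and all $\varphi$ in the domain of $\mathcal A$.

Choose $\varphi=\int_0^sH_uf\,du$, so that $-\mathcal A\varphi=f-H_sf$. Write $I=\langle f,f-H_sf\rangle$. The spectral theorem and the bound $1-e^{-s\lambda}\le\min(1,s\lambda)$ give $\langle\varphi,-\mathcal A\varphi\rangle\le sI$ and $\|\mathcal A\varphi\|^2\le I$. Consequently,
$$\langle f,f-H_sf\rangle\le4(s+1/q_*)\,\mathcal E(f).\tag{6}$$

*Conclusion.* For $s=C_P$, the left side of (6) is at least $(1-e^{-1})\operatorname{Var}f$. This proves (i).

For (ii), integrate the Harnack inequality at time $s/2$ over $h'\in B$. This gives $(H_{s/2}g)^2\le2e^{\rho^2/s}\|g\|^2$ on $B$. By duality,
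$$\langle f,H_sf\rangle=\|H_{s/2}f\|^2\le2e^{\rho^2/s}(\mathbb E|f|)^2 .$$
Adding this to (6) proves (ii). ∎

### Proof of Theorem 5.2

Equation (4) with $u=1$ gives $\mathbb Ea_j=q_j$. For $f=\langle v,h\rangle$ and the stationary chain,
$$\mathcal E(f)=\tfrac12\mathbb E\big(f(h^{(1)})-f(h^{(0)})\big)^2=T^2\sum_jv_j^2/q_j .$$
Hence $\gamma^{-1}\ge\sigma^2$.

Klartag (2023) proves that a log-concave probability measure in dimension $k$ has Poincaré constant at most $C\log(k+1)$ times the operator norm of its covariance. Thus $C_P\le C\sigma^2\log m$.

Choose $j$ with $q_j=q_*$, and let $v=e_j-q$. Lemma A.2 gives $\operatorname{Var}\langle v,h\rangle\ge(1-q_*)^2T^2/q_*^2$, while $\sum_kv_k^2/q_k=(1-q_*)/q_*$. So $\sigma^2\ge1/(2q_*)$, and Lemma A.3(i) gives the upper bound on $\gamma^{-1}$.

On centered functions, $I-P$ is coercive, so its inverse has norm at most $1/\gamma$. For centered $f$ and every $k$,
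$$\sum_{i<k}\langle f,P^if\rangle=\langle f,(I-P^k)(I-P)^{-1}f\rangle\le2\|f\|^2/\gamma .$$
Summing the covariances bounds the variance of a sum of $t$ consecutive terms by $4t\|f\|^2/\gamma$. ∎

### Proof of Theorem 4.1

Invariance is part of Lemma A.1. By (5) and $\gamma>0$, both $P$ and its adjoint are strict contractions on centered $L^2$ functions. Approximating an initial density in $L^1$ by bounded densities gives convergence from every absolutely continuous initial law.

Now start from any point. Let $A$ be the set of coordinates selected only finitely often. Almost surely, all other coordinates tend to infinity. Suppose $j\in A$. By (1), there is a finite $b$ such that infinitely many samples satisfy $M(x,j)\le b$. At late times each such sample selects a coordinate in $A$, a contradiction. So every coordinate is eventually selected.

Fix a sequence $j_1,\dots,j_t$ containing every index. On the event that this sequence is selected, the law of $h^{(t)}$ is dominated by the law of $h^{(0)}+\sum_s\theta_s\eta_{j_s}e_{j_s}$, which is absolutely continuous. Hence the singular part of the law of $h^{(t)}$ has mass tending to zero, and the first paragraph completes the proof. ∎

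### Proof of Proposition 5.1

The identity $\mathbb Ea_j=q_j$ says that the coupling is exact. Apply (4) to $u=h_j-h_1$ and sum over $j\ne1$. This gives $\mathbb E\langle a-q,h\rangle=-(m-1)T$. Since
$$\int M(x,J(x,h))\,p(dx)=V(h)-\langle a(h)-q,h\rangle,$$
the first display follows.

By concavity, $V(\bar h)\ge\mathbb EV\ge W(p,q)-(m-1)T$. Combining this with weak duality, $W(p',q')\ge\int U(x,\bar h)\,dp'-\langle q',\bar h\rangle$, gives the second display. ∎

### Proof of Theorem 5.3

We use a spectral profile argument (Goel et al., 2006) for a killed chain.

*The initial density.* Integrating along constants shows that the initial law has density $k_z(h)\propto e^{-\operatorname{Gap}(z-h)/T}$ on $\mathcal H$, with a normalization independent of $z$. Lemma A.2 says that $\pi$ has density $\mathbb E\,k_L$. By sublinearity, $\operatorname{Gap}(L-h)\le\operatorname{Gap}(z-h)+2\bar M$. Thus $k_z/\pi\le e^{2\bar M/T}\le e^{2N}$.

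*Confinement.* Let $\ell=C_0\log(N/\delta)$ for a large universal $C_0$, and let
$$B=\{h:\operatorname{osc}(h)\le\bar M+\ell T/q_*\}.$$
This set has diameter at most $\rho=\ell N$. By Lemma A.2, $\pi(B)\ge1-me^{-\ell}>1/2$.

A selected coordinate satisfies $h_j\le\min_kh_k+\bar M$, and the minimum never decreases. So the chain stays in $B$ as long as all exponentials drawn are at most $\ell$. It leaves $B$ by time $t$ with probability at most $(m+t)e^{-\ell}$.

*Decay.* Let $Q=(I+P)/2$. Since $P$ is a contraction,
$$\|Q^*f\|^2\le\|f\|^2-\mathcal E(f)/2 .\tag{7}$$
Let $f_t$ be the density, relative to $\pi$, of the lazy chain killed outside $B$. Then $f_{t+1}=\mathbf 1_BQ^*f_t$. The sequence $u_t=\log(\|f_t\|^2/4)$ is nonincreasing, and $u_0\le2N$.

Put $\Theta(u)=\rho^2\log u+u/q_*$. When $u_t\ge1$, Lemma A.3(ii) with $s=\rho^2/u_t$ gives
$$\mathcal E(f_t)\ge\frac{\|f_t\|^2}{8\Theta'(u_t)},\qquad\text{hence}\qquad u_{t+1}\le u_t-\frac1{16\Theta'(u_t)} .$$
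By concavity, $\Theta(u_t)$ falls by at least $1/16$ at each step for which $u_{t+1}\ge1$. Since $\Theta\ge0$ on $[1,\infty)$, we have $\|f_{t_1}\|^2\le4e$ at
$$t_1=\lceil16(\rho^2\log(2N)+2N^2)\rceil+1 .$$

As $m\le N$, the mass killed by time $t_1$ is at most $\delta/2$ when $C_0$ is large. By (7), a further $C\gamma^{-1}\log(1/\delta)$ steps without killing bring $f_{t_1}$ within $\delta/2$ of its mean in $L^2$. Lemma A.2 gives $\sigma^2\le\bar M^2/T^2+1/q_*\le N^2$, so Theorem 5.2 completes the bound. ∎

### Proof of Theorem 5.4

Take independent Poisson processes $\Pi_j$ on $\mathbb R$ with rates $1/\eta_j$. Realize Algorithm 1 by moving the selected coordinate $j$ to the next point of $\Pi_j$. This has the correct law because the unused spacings are independent exponentials.

Independently draw $L$ from Lemma A.2, normalized so that $\max_j(h_j^{(0)}-L_j)=0$. Let $\tilde h^{(0)}_j$ be the first point of $\Pi_j$ above $L_j$. Then $\tilde h^{(0)}\ge h^{(0)}$, and $\tilde h^{(0)}$ has law $\pi$ modulo constants. Run both chains with the same samples $x$ and the same Poisson processes.

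The order $h\le\tilde h$ is preserved. To see this, suppose $h$ selects $j$.

- If $h_j<\tilde h_j$, the new value is at most $\tilde h_j$, because $\tilde h_j\in\Pi_j$.
- If $h_j=\tilde h_j$, then $\tilde h$ also selects $j$, because its other coordinates are no smaller. Both chains move to the same point.

In either chain, $\langle q,h\rangle$ grows by $T$ per step in expectation. Therefore
$$\mathbb E\operatorname{Gap}(h^{(t)}-r)\le\mathbb E_\pi\operatorname{Gap}(h-r)+\mathbb E\langle q,\tilde h^{(0)}-h^{(0)}\rangle .$$
By the normalization of $L$, the last term equals $mT+\mathbb E\operatorname{Gap}(h^{(0)}-L)$. Sublinearity gives
$$\operatorname{Gap}(h^{(0)}-L)\le\operatorname{Gap}(h^{(0)}-r)+\operatorname{Gap}(r-L-\eta)+\operatorname{Gap}(\eta).$$
Here $\operatorname{Gap}(\eta)=T/q_*-mT$. Jensen's inequality and Lemma A.2 give $\mathbb E\operatorname{Gap}(r-L-\eta)\le\mathbb E_\pi\operatorname{Gap}(r-h)$. Adding these bounds proves the theorem. ∎

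### Proof of Lemma A.4

The inequality of Brascamp et al. (1974) concerns integrals $\int\prod_eF_e(\langle b_e,h\rangle)\,dh$ with $F_e\ge0$. It states that the integral does not decrease when every $F_e$ is replaced by its symmetric decreasing rearrangement.

For $|\vartheta|<\beta$, the rearrangement of $e^{-\beta|s|+\vartheta s}$ is $e^{-(\beta-\vartheta^2/\beta)|s|}$, as one sees by comparing lengths of level sets. Write $\mathbb E_\beta$ for expectation under $\mu_\beta$. For $|\vartheta_e|<\beta_e$, we obtain
$$\mathbb E_\beta\exp\Big(\sum_e\vartheta_e\langle b_e,h\rangle\Big)\le\mathbb E_\beta\exp\Big(\sum_e\frac{\vartheta_e^2}{\beta_e}|\langle b_e,h\rangle|\Big).\tag{8}$$

*Covariance.* Let $\beta'\ge\tau\beta$ with $\tau>0$, and put $\kappa_e=\beta'_e/(2\mathbb E_{\beta'}|\langle b_e,h\rangle|)$. Apply (8) with $\beta'$ in place of $\beta$, and compare second-order terms at $\vartheta=0$:
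$$\operatorname{Var}_{\beta'}\Big\langle\sum_e\vartheta_eb_e,h\Big\rangle\le\sum_e\vartheta_e^2/\kappa_e .$$
For $y\perp\mathbf 1$, the choice $\vartheta_e=\kappa_eb_e^\top\Lambda_\kappa^+y$ shows that $\operatorname{Cov}_{\beta'}\preceq\Lambda_\kappa^+$. In particular $\mathbb E_{\beta'}|\langle b_e,h\rangle|\le\sqrt{R_e(\kappa)}$, so $\kappa\ge(\tau/2)\Psi(\kappa)$.

Let $\alpha=\min_e\kappa_e/w_e$. Then $\Psi(\kappa)\ge\sqrt\alpha\,w$, and hence $\alpha\ge\tau^2/4$. We conclude that
$$\operatorname{Cov}_{\beta'}\preceq4\tau^{-2}\Lambda_w^+ .\tag{9}$$
The case $\beta'=\beta$ is the first claim.

*Tails.* Suppose $|\vartheta_e|\le\beta_e/2$, and set $\beta_e(s)=\beta_e-s\vartheta_e^2/\beta_e$ for $0\le s\le1$. By (9) with $\tau=1/2$,
$$\mathbb E_{\beta(s)}|\langle b_e,h\rangle|\le4\sqrt{R_e(w)}=4\beta_e/w_e .$$
Differentiating the log-partition function shows that the logarithm of the right side of (8) equals
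$$\int_0^1\sum_e\frac{\vartheta_e^2}{\beta_e}\,\mathbb E_{\beta(s)}|\langle b_e,h\rangle|\,ds\le4\sum_e\frac{\vartheta_e^2}{w_e}.$$

Take the electrical flow $\vartheta_e=\lambda w_eb_e^\top\Lambda_w^+(e_u-e_v)$. By the maximum principle, the potential $\Lambda_w^+b_e$ has oscillation $R_e(w)$. Hence $|\vartheta_e|\le|\lambda|w_eR_e(w)\le|\lambda|\beta_er_w$. It follows that
$$\log\mathbb E_\beta\,e^{\lambda(h_u-h_v)}\le4\lambda^2R_{uv}\qquad\text{for }|\lambda|\le1/(2r_w).$$
Chernoff's bound with $\lambda=\min\{s/(8R_{uv}),1/(2r_w)\}$ gives the second claim. ∎

### Proof of Lemma A.5

*A uniform covariance bound.* Let
$$\nu(dh)\propto\exp\big(\langle y,h\rangle-\tfrac t2h^\top\Lambda_wh\big)\,\mu_\beta(dh),$$
where either $t>0$, or $t=0$ and $y=0$. We claim that
$$\operatorname{Cov}_\nu\succeq\Lambda_w^+/(1+2t).\tag{10}$$
It suffices to prove this with $|s|$ replaced by $\psi(s)=\sqrt{s^2+\varepsilon^2}$, and then let $\varepsilon\to0$.

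Write $\nu\propto e^{-F}$. Integration by parts gives
$$\mathbb E_\nu[\nabla F\nabla F^\top]=\mathbb E_\nu\nabla^2F=\Lambda_\kappa,\qquad \kappa_e=tw_e+\beta_e\mathbb E_\nu\psi''(\langle b_e,h\rangle).$$
Let $v=\Lambda_\kappa^+b_e/R_e(\kappa)$, so that $\langle b_e,v\rangle=1$. Integrating by parts along $v$ and using $|\psi'|\le1$, we get
$$\mathbb E_\nu\psi''(\langle b_e,h\rangle)=\mathbb E_\nu\big[\psi'(\langle b_e,h\rangle)\,\partial_vF\big]\le(v^\top\Lambda_\kappa v)^{1/2}=R_e(\kappa)^{-1/2}.$$
Thus $\kappa\le tw+\Psi(\kappa)$. For $\alpha=\max_e\kappa_e/w_e$, this gives $\alpha\le t+\sqrt\alpha\le t+(1+\alpha)/2$, so $\alpha\le1+2t$. The Cramér–Rao inequality $\operatorname{Cov}_\nu\succeq\Lambda_\kappa^+$ now proves (10). The case $t=0$ is the first claim.

*Convex comparison.* We combine stochastic localization (Eldan, 2013) with the comparison argument of Hajek (1985). Let $\xi=\Lambda_w^{1/2}h$, and observe $Y_t=t\xi+B_t$, where $B$ is an independent Brownian motion on $\mathbf 1^\perp$. Let $\xi_t$ and $A_t$ be the conditional mean and covariance of $\xi$ given the observations up to time $t$.

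The filtering equation is $d\xi_t=A_t\,d\tilde B_t$ for a Brownian motion $\tilde B$, with $\xi_0=0$. The conditional law of $h$ has the form $\nu$ above, so $A_t\succeq I/(1+2t)$.

Let $\tilde\Phi(z)=\Phi((\Lambda_w^+)^{1/2}z)$. For a standard Gaussian vector $Z$ on $\mathbf 1^\perp$, set
$$g(t,z)=\mathbb E\,\tilde\Phi\big(z+Z/\sqrt{2(1+2t)}\big).$$
This function is convex in $z$. By Itô's formula, the drift of $g(t,\xi_t)$ is
$$\tfrac12\operatorname{tr}\big[\nabla^2g\,\big(A_t^2-(1+2t)^{-2}I\big)\big]\ge0 .$$
The stochastic integral is a martingale, because $\nabla g$ is bounded and $\xi_t$ is bounded in $L^2$. By Jensen's inequality and the Lipschitz property,
$$\mathbb E\Phi(\Gamma_w/\sqrt2)=g(0,0)\le\mathbb E\,g(t,\xi_t)\le\mathbb E\tilde\Phi(\xi)+o(1)$$
as $t\to\infty$. Since $\tilde\Phi(\xi)=\Phi(h)$, the proof is complete. ∎

### Proof of Theorem 6.1

Using $\min(h_u,h_v)=(h_u+h_v-|h_u-h_v|)/2$ and regularity, we find
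$$V(h)/T=-\frac1d\sum_{uv\in E}|h_u-h_v| .$$
Theorem 4.1 gives the limit law, and Lemmas A.4 and A.5 give the covariance bounds.

Lemma A.5 with $\Phi=\max$ gives $G_\infty\ge\mathcal M_w/\sqrt2$. In Lemma A.2 we now have $\eta=\mathbf 1$, and $\mathbb EL=0$ modulo constants because $\pi$ is even. Jensen's inequality over $L$ gives
$$G_\infty\ge\mathbb E\operatorname{Gap}(\theta)=\sum_{k=2}^n\frac1k\ge\frac{\log n}2 .$$

For the upper bound we use two theorems from Talagrand (2014, Chapter 2), stated in terms of the chaining functionals $\gamma_1$ and $\gamma_2$.

- Suppose a centered process has increment tails at most $2\exp(-\min\{s^2/d_2^2,s/d_1\})$ for metrics $d_1,d_2$. Then its expected oscillation is at most $C(\gamma_1(d_1)+\gamma_2(d_2))$.
- For the canonical metric of a centered Gaussian process, $\gamma_2$ is at most $C$ times the expected maximum.

By Lemma A.4, we may take $d_2(u,v)=4\sqrt{R_{uv}}$ and $d_1(u,v)=4r_w\mathbf 1_{u\ne v}$. Then $\gamma_2(d_2)\le C\mathcal M_w$. On $n$ points, $\gamma_1$ is at most $C\log n$ times the diameter, so $\gamma_1(d_1)\le Cr_w\log n$. This proves the upper bound.

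Finally, apply Theorem 5.4 with $h^{(0)}=r=0$. Here $T/q_*=1$, and $\mathbb E_\pi\operatorname{osc}(h)=2G_\infty$ by evenness. ∎

### Proof of Corollary 6.2

We have $1/d\le R_e(\mathbf 1)\le K/d$. Rayleigh monotonicity gives
$$\frac1{d\,w_{\max}}\le R_e(w)\le\frac K{d\,w_{\min}} .$$
Substituting into $w_e=1/(d\sqrt{R_e(w)})$ yields $1/(dK)\le w_e\le1/d$. Hence $r_w\le K$ and
$$d\,\Lambda_{\mathbf 1}^+\preceq\Lambda_w^+\preceq Kd\,\Lambda_{\mathbf 1}^+ .$$
The expected maximum of a centered Gaussian vector is monotone in its covariance. So $\sqrt d\,\mathcal M_{\mathbf 1}\le\mathcal M_w\le\sqrt{Kd}\,\mathcal M_{\mathbf 1}$, where $\mathcal M_{\mathbf 1}=\mathbb E\max_v\Gamma_{\mathbf 1}(v)$.

Ding et al. (2012) prove that $t_{\rm cov}$ is within universal constant factors of $|E|\,\mathcal M_{\mathbf 1}^2$. Since $|E|=nd/2$, Theorem 6.1 gives the stated bounds.

Always $R_e(\mathbf 1)\le1$, so $K\le d$. Also $\sum_eR_e(\mathbf 1)=n-1$, so edge-transitivity gives $K=2(n-1)/n$. ∎

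### Proof of Proposition 6.3

Under $\pi$, the increments around the cycle are independent variables with density $e^{-|s|/2}/4$, conditioned to sum to zero. Before conditioning, each is a centered Gaussian whose variance $v_i$ is exponential with mean $8$.

The conditioning reweights the law of $(v_i)$ by $S^{-1/2}$, where $S=\sum_iv_i$. Thus $S/8$ has the Gamma distribution with shape $n-\frac12$, and $(v_i/S)$ is an independent uniform point of the simplex. Consequently,
$$(h_k-h_0)_{0\le k\le n}\overset{d}{=}\big(\sqrt S\,\mathsf B(s_k)\big)_{0\le k\le n}.$$
Here $\mathsf B$ is a standard Brownian bridge, $s_0=0$, $s_n=1$, and $s_1<\dots<s_{n-1}$ are uniform order statistics. The objects $S$, $\mathsf B$ and $(s_k)$ are independent.

Since $S/(8n)\to1$ and $\max_k|s_k-k/n|\to0$ in probability, the profile converges to $\mathsf B$. By evenness, $G_\infty=\mathbb E\max_k(h_k-h_0)$. Finally, $\mathbb E\sqrt S\sim\sqrt{8n}$, and dominated convergence gives $\mathbb E\max_k\mathsf B(s_k)\to\mathbb E\max\mathsf B=\sqrt{\pi/8}$. Multiplying these gives $G_\infty\sim\sqrt{\pi n}$. ∎
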